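# A Sharp Stability Threshold for Digital Twin-Trained Policies in Wireless Networks: The Digital-Twin Capacity Gauge

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler trained in a digital twin (DT) is deployed in a network whose rates differ from those of the DT. Bisimulation bounds control its discounted loss, but they do not say whether the real queues stay bounded. We study this question for Markovian multi-hop wireless networks with arbitrary interference constraints and unbounded buffers. We introduce the DT capacity gauge θ, the fraction of the DT's spare capacity that its modeling error consumes. We prove that every delay-optimal policy of the DT, deployed without modification, stabilizes the real network whenever θ < 1. The constant 1 cannot be improved. In particular, when the link rates are correct, a policy optimized at one load remains stable at every larger load, up to the boundary of the capacity region. The result extends to imperfectly trained policies, and it gives an average-cost regret bound that is polynomial in the network parameters and has the optimal heavy-traffic order. The proof rests on a sharp pointwise inequality for the marginal costs of an optimally controlled network. A two-queue example shows that delay-optimal policies are nevertheless not throughput optimal in general.

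**Index Terms:** Digital twin, Markov decision process (MDP), policy transfer, queueing network, throughput optimality, relative value function.

## I. Introduction

Reinforcement learning can find network schedulers with low delay [3], and a DT allows this training to take place away from the live network. Tao, Xu, and You [1] asked how one can tell, before deployment, that a DT is good enough for this purpose. They sought a calculable, policy-independent measure of DT quality that guarantees long-term performance in large wireless networks. Their answer is a bisimulation metric between finite discounted MDPs, developed further in [2].

These bounds diverge as the discount factor tends to one, and their calculable version requires bounded rewards. They therefore cannot exclude the most serious failure of a transferred scheduler, which is that the real queues grow without limit.

There are good reasons to fear this failure. An optimal policy is tuned to the rates on which it was trained, and in a general network almost nothing is known about its form. Moreover, the stability region of a fixed policy need not be convex or even monotone in the rates [4].

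We show that optimality in the DT by itself forces robustness, and we find the exact threshold. The contributions are as follows.

- We define the DT capacity gauge θ. It is computed by one linear program that involves neither the state space nor a policy.
- We prove that DT-optimal policies are stable in the real network whenever θ < 1, and we bound their average-cost regret. Training error adds linearly to θ in the threshold.
- We deduce that O(ε⁻² log p) measurements of each of the p rates suffice for stable transfer, where ε is the capacity slack. The implied constant is the same for all networks.
- We prove that the threshold and the order of the regret are optimal. We also exhibit a network in which every DT-optimal policy is unstable at a load strictly inside the capacity region, although the link rates are exact.

### A. Related Works

Back-pressure scheduling stabilizes the whole interior of the capacity region without knowing the arrival rates [5], but it does not generally minimize delay. The work closest to ours is Meyn's theory of h-MaxWeight policies [6]; see also [7]. It establishes stability for policies that are greedy with respect to a smooth surrogate value function, perturbed so that marginal costs vanish at empty buffers. The true relative value function need not have these properties. It is this function that we treat.

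The relative value function is known to agree with a fluid value function to leading order, and sensitivity has been studied through fluid models [8], [9]. That approximation does not control the one-packet differences that determine the policy. Section VII shows that it can predict the wrong stability region.

General robustness results for average-cost control use uniform ergodicity assumptions [11]. In learning theory, Adler and Subramanian [10, Assumption 3] assume that the optimal policy for one parameter is stable under the others, and they verify this for two queueing models. Stability under a sufficiently small, unquantified error follows from classical estimates such as Lemma 1 below. To our knowledge, neither the exact threshold nor the inequality behind it was previously known.

Our proofs use several established tools: the vanishing-discount method [12], quadratic drift [5], tracking of fluid paths [13], likelihood ratios [14], and a discrete form of Bernstein's method for gradient estimates.

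### B. Outline

Section II gives the model and Section III the main results. Section IV proves the marginal-cost inequality, from which Section V derives the transfer bounds. Section VI treats DTs built from measurements. Section VII proves sharpness, and Section VIII concludes.

## II. Problem Description

We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm. Vector inequalities, maxima $\vee$, and positive and negative parts are coordinatewise. Let $e_i$ be the unit vectors, let $e_0=0$, and let $\nabla_i\phi(x)=\phi(x+e_i)-\phi(x)$.

**The real network.** There are $n$ queues, with state $x\in\mathbb Z_+^n$. Packets arrive at queue $i$ as a Poisson process of rate $\lambda_i\ge0$. Each of finitely many links $\ell$ moves a packet from a queue $o_\ell$ to a different destination $d_\ell\in\{0,\dots,n\}$, where $0$ means delivery. Put $r_\ell=e_{d_\ell}-e_{o_\ell}$ and $Rf=\sum_\ell f_\ell r_\ell$.

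An action $(a,U)$ consists of a transmission mode $a$ from a finite set and any set $U$ of links whose origins are nonempty. Each $\ell\in U$ then completes a transmission at exponential rate $\mu_\ell(a)\ge0$, and the other links idle. The modes can encode any interference constraints, power levels, or beams.

Given weights $c_i\ge1$ and an initial state $x_0$, a policy $\pi$ has cost

$$J_{\rm real}(\pi)=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[c\cdot X_\sigma]\,d\sigma .$$

By Little's law this measures weighted mean delay. Its infimum over all policies is $J^*_{\rm real}$. We call $\pi$ *stable* if $J_{\rm real}(\pi)<\infty$.

**The DT.** The DT has the same queues, links, modes, and weights, but it has rates $\lambda'\neq0$ and $\mu'$. We choose the time unit so that $|\lambda'|=1$. Throughout, we assume that for some $0<\beta\le\bar\beta$,

$$\beta\mu'_\ell(a)\le\mu_\ell(a)\le\bar\beta\mu'_\ell(a)\ \ \text{for all }\ell,a,\qquad \lambda_i=0\ \text{ whenever }\lambda'_i=0. \tag{1}$$

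Let $\mathcal F$ be the convex hull of the vectors $(\mu'_\ell(a)\mathbf 1_{\ell\in U})_\ell$, over all modes and all link sets. Let $\mathcal F(x)\subseteq\mathcal F$ contain the vectors that vanish on links with empty origin. This set is convex and increases with $x$. The capacity region of the DT is

$$\Lambda=\{b\ge0:\ b+Rf\le0\text{ for some }f\in\mathcal F\}.$$

Both $\mathcal F$ and $\Lambda$ are convex and closed under lowering coordinates toward zero. We call $b$ *strictly feasible* if $tb\in\Lambda$ for some $t>1$. We assume that $(1+\varepsilon)\lambda'\in\Lambda$ for some $\varepsilon\in(0,1]$.

Give link $\ell$ the length $1/\max_a\mu'_\ell(a)$. Let $\tau$ be the largest shortest-path distance from a queue to delivery, and assume $\tau<\infty$. Define

$$B=\max\Big\{n,\ \max_ic_i,\ \max_{f\in\mathcal F}|f|,\ \tau,\ \max_{i:\lambda'_i>0}1/\lambda'_i\Big\}.$$

The letter $C$ denotes a quantity bounded by a universal polynomial in $B$. It may change from line to line, and it never depends on $\varepsilon$.

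**Optimality in the DT.** Under link rates $f$, the generator of the DT is

$$\mathcal L^f\phi(x)=\lambda'\cdot\nabla\phi(x)+\sum_\ell f_\ell\big(\phi(x+r_\ell)-\phi(x)\big).$$

The following standard facts are proved in Appendix A.

**Lemma 1.** *There are $g\in[0,C/\varepsilon]$ and a nondecreasing function $h$ with $h(0)=0$ such that*

$$\min_{f\in\mathcal F(x)}\mathcal L^fh(x)=g-c\cdot x\quad\text{for all }x. \tag{2}$$

*They have the following properties.*

*(a) $\sup_{x,i}\nabla_ih(x)/(1+|x|)<\infty$, and $h(x)\le C|x|^2/\varepsilon+\max_{|y|\le C/\varepsilon}h(y)$.*

*(b) If a stationary policy in either network has generator $\mathcal G$ and an invariant law $\nu$ with finite mean, then $\nu(\mathcal Gh)=0$.*

*(c) The optimal average cost of the DT is $g$ from every state. Every stationary policy attaining the minimum in (2) is optimal and has an invariant law with mean cost $g$.*

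Fix such an $h$. For links with nonempty origin put $w_\ell(x)=h(x)-h(x+r_\ell)$, and define

$$A(x)=\lambda'\cdot\nabla h(x),\qquad S(x)=\max_{f\in\mathcal F(x)}\sum_\ell f_\ell w_\ell(x).$$

Then (2) reads

$$S(x)=c\cdot x-g+A(x). \tag{3}$$

If a stationary policy $\pi$ chooses $(a,U)$ at $x$, its action gap is

$$\operatorname{gap}_\pi(x)=S(x)-\sum_{\ell\in U}\mu'_\ell(a)w_\ell(x)\ge0 .$$

We say that $\pi$ has *training error* $\eta$ if $\operatorname{gap}_\pi(x)\le\eta\,(c\cdot x+1/\varepsilon)$ at every state that it can reach from $x_0$ in the DT. We call it *DT-optimal* if this holds with $\eta=0$.

This agrees with the usual notion of optimality. If $\pi$ has an invariant law in the DT with mean cost $g$, Lemma 1(b) shows that its gap vanishes on the support of that law. It is then DT-optimal from every $x_0$ in the support.

## III. Main Results

**Definition 1.** *The excess load is $u=(\lambda/\beta-\lambda')^+$. The DT capacity gauge is*

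$$\theta=\inf\{t>0:\ \lambda'+u/t\in\Lambda\}.$$

Thus $1/\theta$ is the value of a linear program that finds how far one can move from $\lambda'$ in direction $u$ within $\Lambda$. Since $(1+\varepsilon)\lambda'\in\Lambda$,

$$\theta\le\frac1\varepsilon\max_{i:\lambda'_i>0}\frac{u_i}{\lambda'_i}. \tag{4}$$

Furthermore,

$$\theta<1\iff\lambda'\vee(\lambda/\beta)\text{ is strictly feasible.} \tag{5}$$

To see this, note that $\lambda'\vee(\lambda/\beta)=\lambda'+u$. If $t(\lambda'+u)\in\Lambda$ with $t>1$, then $\theta\le1/t$. Conversely, if $\theta<t<1$, convexity gives $\lambda'+u+(1-t)\varepsilon\lambda'\in\Lambda$. This suffices because $u$ vanishes wherever $\lambda'$ does.

Put $\kappa=\bar\beta/\beta$ and $\delta=|u|+|(\lambda'-\lambda/\bar\beta)^+|$. The number $\delta$ measures the total relative error in the rates.

**Theorem 1.** *Let $\pi$ be a stationary policy with training error $\eta$, and suppose that*

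$$m:=1-\theta-\kappa\eta>0 .$$

*Then $\pi$ is stable in the real network. With $\Gamma=C(1+\delta/\varepsilon)^5m^{-11}$,*

$$J_{\rm real}(\pi)\le\frac\Gamma\varepsilon,\qquad J_{\rm real}(\pi)-J^*_{\rm real}\le\frac\Gamma\varepsilon\Big(\frac\delta\varepsilon+\kappa\eta\Big). \tag{6}$$

The stability condition contains no unspecified constant. As in [1], modeling error and training error enter additively, so the DT and the policy can be improved separately. The policy needs no safety stock, fallback rule, or retraining.

**Corollary 1.** *Suppose that $\mu=\mu'$. Every DT-optimal policy is stable whenever $\lambda\vee\lambda'$ is strictly feasible. Subject to (1), this includes:*

*(i) every strictly feasible $\lambda\ge\lambda'$;*

*(ii) every $\lambda\in t\Lambda$, provided that $\lambda'\in t'\Lambda$ and $t+t'<1$.*

*Proof.* Apply Theorem 1 and (5) with $\beta=\bar\beta=1$. For (ii), use $\lambda\vee\lambda'\le\lambda+\lambda'\in(t+t')\Lambda$. ∎

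No policy is stable when $\lambda\notin\Lambda$ [5]. Part (i) therefore says that a delay-optimal policy is throughput optimal above its training load. By part (ii), a policy optimized at 1% load stabilizes every traffic pattern on the same sources below 99% load.

## IV. Marginal Costs in the Digital Twin

An excess load $u$ adds $u\cdot\nabla h$ to the drift $g-c\cdot x$ of $h$. We must therefore compare $u\cdot\nabla h(x)$ with $c\cdot x$, at every state and with the right constant.

### A. Preliminary Estimates

Let $f^*(x)$ attain the minimum in (2), and write $\mathcal L^*\phi(x)=\mathcal L^{f^*(x)}\phi(x)$. All processes below have bounded jump rates, and $h$ grows at most quadratically, so Dynkin's formula applies. In particular, any process $Z$ with arrival rates $\lambda'$, link rates in $\mathcal F(Z_t)$, and $Z_0=x$ satisfies

$$h(x)+gt\le\mathbb E\Big[\int_0^tc\cdot Z_\sigma\,d\sigma+h(Z_t)\Big]. \tag{7}$$

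**Lemma 2.** *For every $v\ge0$, $\ \mathcal L^*(v\cdot\nabla h)\ge-c\cdot v$.*

*Proof.* The vector $f^*(x)$ lies in $\mathcal F(x+e_i)$. Hence (2) gives $(\mathcal L^{f^*(x)}h)(x+e_i)\ge g-c\cdot x-c_i$. Subtract $\mathcal L^*h(x)=g-c\cdot x$, multiply by $v_i$, and sum. ∎

**Lemma 3.** *Let $H(x)=(\varepsilon h(x)+\varepsilon^{-2})^{1/2}$. For all $x,y\in\mathbb Z_+^n$,*

$$H(x)\le C\Big(|x|+\frac1\varepsilon\Big),\qquad h(x+y)-h(x)\le\frac C\varepsilon|y|\big(H(x)+|y|\big). \tag{8}$$

*In particular, $0\le\nabla_ih\le CH/\varepsilon$.*

The proof is in Appendix B. This lemma gives the correct order of the marginal costs, but not the constant that the threshold requires.

**Lemma 4.** *Let $b\ge0$ with $|b|\le B$, and let $f\in\mathcal F$. Let $z(t)=z(0)+t\dot z$ be nonnegative on $[0,t_1]$, with $\dot z\ge b+Rf$. From any state $Z_0\le z(0)$, there is a process with arrival rates $b$ and link rates in $\mathcal F(Z_t)$ such that*

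$$\mathbb E\,|(Z_t-z(t))^+|^2\le Ct\qquad(0\le t\le t_1).$$

*Proof.* Put $y=(Z_t-z(t))^+$. Run link $\ell$ at rate $f_\ell$ if $y\cdot r_\ell<0$, and idle it otherwise. An active link has $y_{o_\ell}>0$, so its origin is nonempty.

For real $a,d$ we have $((a+d)^+)^2\le(a^+)^2+2a^+d+d^2$. The drift of $\|y\|^2$ is therefore at most

$$2y\cdot(b-\dot z)+2\sum_\ell f_\ell\min\{y\cdot r_\ell,0\}+|b|+2|f|\ \le\ 2y\cdot(b+Rf-\dot z)+3B\ \le\ 3B .$$

Integrate and use $|y|^2\le n\|y\|^2$. ∎

### B. The Sharp Marginal-Cost Inequality

**Theorem 2.** *Let $v\ge0$ vanish wherever $\lambda'$ does, and suppose that $\lambda'+v\in\Lambda$. For every $\zeta\in(0,1]$ and every state $x$,*

$$v\cdot\nabla h(x)\le(1+\zeta)\,c\cdot x+\frac{C(1+|v|/\varepsilon)^5}{\zeta^6\,\varepsilon}. \tag{9}$$

The idea is to split the DT's traffic according to

$$(1+s)\lambda'=(\lambda'-sv)+s(\lambda'+v).$$

We serve the first part with the optimal policy and the second with a small share of the time. The first part saves cost at rate $s\,v\cdot\nabla h$, while the lost time costs about $s\,c\cdot x$. If (9) failed, this scheme would beat the optimum.

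*Proof.* Write $D=v\cdot\nabla h\ge0$. Fix $x$ and $\xi\in(0,1/B]$, and set

$$k=1+\frac{|v|}\varepsilon,\qquad s=\frac{\xi^4}{k^4},\qquad T=\frac{k^4}{\varepsilon^2\xi^6},\qquad N=H(x)+\sqrt T .$$

These choices give

$$sv\le\lambda',\qquad s|v|\sqrt T\le\xi/k,\qquad\varepsilon\sqrt{sT}=1/\xi . \tag{10}$$

Let $X$ start at $x$ and follow $f^*$. Under $\mathbb E$ its arrival rates are $\lambda'$. Under $\tilde{\mathbb E}$ they are $\lambda'-sv$ on $[0,T]$ and $\lambda'$ afterwards. Dynkin's formula gives

$$\tilde{\mathbb E}h(X_t)=h(x)+\int_0^t\tilde{\mathbb E}\big[g-c\cdot X_\sigma-s\mathbf 1_{\sigma\le T}D(X_\sigma)\big]d\sigma . \tag{11}$$

The same identity without the last term holds under $\mathbb E$. Since $\varepsilon g\le C$,

$$\max\{\mathbb EH(X_t)^2,\ \tilde{\mathbb E}H(X_t)^2\}\le H(x)^2+Ct . \tag{12}$$

*Step 1: replacing $D(x)$ by a time average.* Lemma 2 gives $D(x)\le\mathbb ED(X_t)+B|v|T$ for $t\le T$.

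The two laws differ only through the Poisson arrivals on $[0,T]$. By (10), their $\chi^2$ divergence is at most

$$\exp\Big(s^2T\sum_{i:\lambda'_i>0}v_i^2/\lambda'_i\Big)-1\le2B\xi^2/k^2 .$$

Lemma 3 and (12) give $\mathbb ED(X_t)^2\le Ck^2N^2$. By Cauchy–Schwarz, $|\mathbb ED(X_t)-\tilde{\mathbb E}D(X_t)|\le C\xi N$. Hence

$$D(x)\le\frac1T\int_0^T\tilde{\mathbb E}D(X_t)\,dt+B|v|T+C\xi N . \tag{13}$$

*Step 2: splitting the traffic.* Since $b=\lambda'+v\in\Lambda$, we have $|b|\le B$, and Lemma 4 applies with $z\equiv0$. It gives a process $Y$ with arrival rates $b$, $Y_0=0$, and $\mathbb E|Y_t|^2\le Ct$. Take $Y$ independent of $X$ and consider

$$Z_t=X_t+Y_{st}\qquad(0\le t\le T).$$

Under $\tilde{\mathbb E}$, this process has arrival rates $(1+s)\lambda'$. Its link rates lie in $\mathcal F(X_t)+s\mathcal F(Y_{st})\subseteq(1+s)\mathcal F(Z_t)$. Thus (2) implies

$$\tilde{\mathbb E}h(Z_T)\ge h(x)+(1+s)\int_0^T\tilde{\mathbb E}\big[g-c\cdot X_t-c\cdot Y_{st}\big]dt .$$

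Subtracting (11) and using $g\ge0$, we obtain

$$s\int_0^T\tilde{\mathbb E}\big[D(X_t)-c\cdot X_t\big]dt\le CT\sqrt{sT}+\tilde{\mathbb E}\big[h(X_T+Y_{sT})-h(X_T)\big].$$

By (8) and (12), the last expectation is at most $C\sqrt{sT}\,N/\varepsilon$. Dividing by $sT$ and using (10) yields

$$\frac1T\int_0^T\tilde{\mathbb E}D(X_t)\,dt\le\frac1T\int_0^T\tilde{\mathbb E}[c\cdot X_t]\,dt+C\sqrt{T/s}+C\xi N . \tag{14}$$

*Step 3: straightening the trajectory.* It remains to show that the average holding cost in (14) is not much larger than $c\cdot x$. For $t\ge T$ define

$$\bar f=\frac1t\int_0^tf^*(X_\sigma)\,d\sigma\in\mathcal F,\qquad W=X_t-x-t(\lambda'+R\bar f).$$

Then $W+sTv$ is the value at time $t$ of a martingale with bounded jumps and total jump rate at most $B+1$. By (10), $sT|v|\le\sqrt T$. Hence $\tilde{\mathbb E}|W|^2\le Ct$.

Fix one outcome of $(X_t,\bar f,W)$. The segment

$$z(\sigma)=x+W^++\sigma(\lambda'+R\bar f),\qquad0\le\sigma\le t,$$

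joins $x+W^+$ to $X_t+W^-$, so it is nonnegative. Let a fresh copy $Z'$ of the DT start at $x$ and track this segment as in Lemma 4. The segment is deterministic for $Z'$, so (7) applies.

The expected holding cost of $Z'$ on $[0,t]$ is at most

$$\tfrac t2(c\cdot x+c\cdot X_t)+Ct(|W|+\sqrt t).$$

Also, $Z'_t\le X_t+y$ with $y=(Z'_t-X_t)^+$, and $|y|\le|W|+|(Z'_t-z(t))^+|$. We bound $h(Z'_t)$ by monotonicity and (8). We then average (7) over the outcome, using Cauchy–Schwarz and (12). This gives

$$h(x)+gt\le\tfrac t2\big(c\cdot x+\tilde{\mathbb E}[c\cdot X_t]\big)+\tilde{\mathbb E}h(X_t)+e(t), \tag{15}$$

where $e(t)=C\big(t^{3/2}+\sqrt t\,(H(x)+\sqrt t)/\varepsilon\big)$.

Let $I(t)=\int_0^t(\tilde{\mathbb E}[c\cdot X_\sigma]-c\cdot x)\,d\sigma$, which is continuously differentiable. By (11),

$$I(t)+t\,c\cdot x\le h(x)+gt-\tilde{\mathbb E}h(X_t).$$

This shows that $\limsup_{t\to\infty}I(t)/t^2\le0$. Combined with (15), it also gives $I(t)\le\frac t2I'(t)+e(t)$, that is, $(I/t^2)'\ge-2e/t^3$. Integrating over $[T,\infty)$, we get

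$$\frac{I(T)}T\le2T\int_T^\infty\frac{e(t)}{t^3}\,dt\le C\Big(\sqrt T+\frac N{\varepsilon\sqrt T}\Big)\le C(\sqrt T+\xi N). \tag{16}$$

*Step 4: combining the estimates.* Inequalities (13), (14), and (16) give

$$D(x)\le c\cdot x+C\xi H(x)+C\big(|v|T+\sqrt{T/s}\big)\le c\cdot x+C\xi|x|+\frac{Ck^5}{\varepsilon\xi^6}.$$

Choose $\xi=\zeta/C$ with $C\ge B$ large enough, and use $|x|\le c\cdot x$. ∎

## V. Upper Bounds for the Transferred Policy

We now prove Theorem 1.

### A. Stability Below the Threshold

By (1), every state that $\pi$ can reach in the real network is reachable in the DT. Fix such a state $x$, and let $\pi$ choose $(a,U)$ there.

Put $S_\pm=\sum_{\ell\in U}\mu'_\ell(a)w_\ell(x)^\pm$. Links may be idled, so $S_+\le S(x)$. Also $\operatorname{gap}_\pi(x)=(S(x)-S_+)+S_-$. Therefore

$$\sum_{\ell\in U}\mu_\ell(a)w_\ell(x)\ge\beta S_+-\bar\beta S_-\ge\beta S(x)-\bar\beta\operatorname{gap}_\pi(x).$$

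We have $\lambda\le\beta(\lambda'+u)$ and $\nabla h\ge0$. By (3), the real generator $\mathcal G^\pi$ thus satisfies

$$\beta^{-1}\mathcal G^\pi h(x)\le g-c\cdot x+u\cdot\nabla h(x)+\kappa\eta\,(c\cdot x+1/\varepsilon). \tag{17}$$

Let $\theta'=\theta+m/4\in[m/4,1]$. Theorem 2, with $v=u/\theta'$ and $\zeta=m/4$, gives

$$u\cdot\nabla h(x)\le\Big(\theta+\frac m2\Big)c\cdot x+\frac{C(1+\delta/\varepsilon)^5}{m^{10}\varepsilon}.$$

Since $g\le C/\varepsilon$ and $\kappa\eta<1$, substitution in (17) yields

$$\beta^{-1}\mathcal G^\pi h(x)\le-\frac m2\,c\cdot x+\frac{C(1+\delta/\varepsilon)^5}{m^{10}\varepsilon}. \tag{18}$$

Dynkin's formula and $h\ge0$ now give $J_{\rm real}(\pi)\le\Gamma/\varepsilon$.

Inequality (18) is pointwise. This cost bound therefore persists if the real rates vary with time and with the history of the network. It suffices that (1) and the same bounds on $m$ and $\delta$ hold at every instant.

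### B. Sub-optimality in the Real Network

By Lemma 3, $\nabla_ih(x)\le(C/\varepsilon)(c\cdot x+1/\varepsilon)$. Averaging (17) over time gives

$$J_{\rm real}(\pi)\le g+\Big(\frac{C\delta}\varepsilon+\kappa\eta\Big)\Big(J_{\rm real}(\pi)+\frac1\varepsilon\Big). \tag{19}$$

The real capacity region contains $\beta\Lambda$, so by (5) the vector $\lambda$ is strictly feasible for the real network. Lemma 1(c), applied to that network, gives a stationary policy with generator $\mathcal G$ and an invariant law $\nu$ of mean cost $J^*_{\rm real}$. If $\lambda=0$, take the point mass at $0$ for $\nu$.

Every action satisfies $\sum_{\ell\in U}\mu_\ell(a)w_\ell(x)\le\bar\beta S(x)$. Hence

$$\bar\beta^{-1}\mathcal Gh(x)\ge g-c\cdot x-(\lambda'-\lambda/\bar\beta)^+\cdot\nabla h(x).$$

Integrating against $\nu$ and using Lemma 1(b), we get

$$g\le J^*_{\rm real}+\frac{C\delta}\varepsilon\Big(J^*_{\rm real}+\frac1\varepsilon\Big). \tag{20}$$

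Combine (19) and (20), use $J^*_{\rm real}\le J_{\rm real}(\pi)\le\Gamma/\varepsilon$, and enlarge $C$. This proves (6). ∎

## VI. Digital Twins Built from Empirical Rates

Suppose that we know which real rates are zero, and that the others are given by $p$ unknown positive numbers. Several modes may share one of these numbers. For each number, observe $K$ independent interarrival or transmission times, and give the DT the reciprocal of their mean as the rate. No trained policy has to be deployed to collect these data.

**Theorem 3.** *Suppose that $(1+\varepsilon_0)\lambda$ lies in the real capacity region, where $0<\varepsilon_0\le1$. Let $0<\rho\le\varepsilon_0/12$ and $K\ge4\rho^{-2}\ln(2p/\alpha)$. With probability at least $1-\alpha$, the DT has slack $\varepsilon=2\varepsilon_0/3$, and every policy with training error $\eta\le1/2$ is stable in the real network, with*

$$J_{\rm real}(\pi)-J^*_{\rm real}\le C\big(\rho/\varepsilon_0^2+\eta/\varepsilon_0\big).$$

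*In particular, $K\ge576\,\varepsilon_0^{-2}\ln(2p/\alpha)$ suffices for stability in every network.*

*Proof.* The ratio of a true rate to its estimate is the mean of $K$ unit exponentials. By Chernoff's bound, it leaves $[1-\rho,1+\rho]$ with probability at most $2e^{-K\rho^2/4}$. So with probability at least $1-\alpha$, all $p$ ratios lie in this interval.

On that event take $\beta=1-\rho$ and $\bar\beta=1+\rho$. Then $(1+\varepsilon_0)\frac{1-\rho}{1+\rho}\lambda'\in\Lambda$, which gives the stated slack. Moreover, $u\le\frac{2\rho}{1-\rho}\lambda'$ and $\delta\le\frac{4\rho}{1-\rho}$. By (4), $\theta\le3/11$. Since $\kappa\le13/11$, we have $m\ge3/22$, and Theorem 1 applies. ∎

## VII. Examples and Sharpness

### A. The Threshold and the Order of the Regret

Take one queue with $c=1$, $\lambda'=1$, and largest DT service rate $1+\varepsilon$. Then $g=1/\varepsilon$, and (3) gives $h(x)=x(x+1)/(2\varepsilon)$.

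**Modeling error.** Let two modes both have DT rate $1+\varepsilon$. In the real network, let $\lambda=1$ and divide the rate of the first mode by $1+\delta$. Then $\beta=1/(1+\delta)$, $\bar\beta=1$, and $\theta=\delta/\varepsilon$. The second mode gives $J^*_{\rm real}=1/\varepsilon$.

Always using the first mode is DT-optimal. It produces an M/M/1 queue that is stable exactly when $\theta<1$, and in that case

$$J_{\rm real}(\pi)-J^*_{\rm real}=\frac{(1+\varepsilon)\,\delta}{(1-\theta)\,\varepsilon^2}.$$

**Training error.** Let the two modes have rates $1+\varepsilon$ and $1+(1-\eta)\varepsilon$ in both networks, where $0\le\eta<1$. Let $\lambda=1+\theta\varepsilon$. Always using the slower mode has gap $\eta x$, and it is stable exactly when $\theta+\eta<1$. At $\theta=0$ its regret is $\eta/((1-\eta)\varepsilon)$.

Thus the threshold in Theorem 1 is exact, and for fixed $m$ neither order $\delta/\varepsilon^2$ nor order $\eta/\varepsilon$ can be improved.

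If the slower mode is used only above a level $L$, the stability threshold is unchanged, while the DT cost tends to $g$ as $L\to\infty$. A small average-cost loss in the DT therefore cannot replace the condition on action gaps.

### B. Delay Optimality Does Not Imply Throughput Optimality

In the fluid model, the optimality equation formally gives $(b-\lambda')\cdot\nabla V(x)\le c\cdot x$ for every $b\in\Lambda$, where $V$ is the fluid value function. This suggests that Corollary 1 should hold with $\lambda$ in place of $\lambda\vee\lambda'$. That is false.

**Theorem 4.** *There is a two-queue network with $\mu=\mu'$ and with positive, strictly feasible $\lambda$ and $\lambda'$, in which every DT-optimal policy is unstable.*

*Proof.* Each queue has one link, which leads to delivery. The three modes have rate pairs

$$a_1=(1,\,1),\qquad a_2=(2,\,0.995),\qquad a_3=(12,\,0).$$

Let $c=(40,1)$, $\lambda'=(9,\,0.1)$, and $\lambda=(0.9,\,0.999)$. We do not normalize $|\lambda'|$, since $v\cdot\nabla h$ does not depend on the time unit.

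Mode $a_1$ shows that $\lambda$ is strictly feasible. Mixtures of $a_2$ and $a_3$ show that $(9,\,0.29)$ and $(10.5,\,0.14)$ lie in $\Lambda$. Hence $\lambda'$ is strictly feasible, and Theorem 2 with $\zeta=0.1$ gives

$$\nabla_ih(x)\le6\,c\cdot x+O(1),\qquad i=1,2. \tag{21}$$

*Lower bounds on marginal costs.* Put $\Delta_i(x)=h(x)-h((x-e_i)^+)$. Let $T_i$ be the time at which queue $i$ first empties in the DT under $f^*$.

If $x_i\ge1$, apply (2) at $x-e_i$ with the rates $f^*(x)$, idling link $i$ when $x_i=1$. This gives $\mathcal L^*\Delta_i(x)\le-c_i$, and so $\Delta_i(x)\ge c_i\,\mathbb E_xT_i$.

Queue 1 has drift at least $-3$, so $\mathbb E_xT_1\ge x_1/3$. Therefore

$$\Delta_1(x)\ge\tfrac{40}3x_1,\qquad h(y,0)\ge\tfrac{20}3y^2 . \tag{22}$$

We claim that $\Delta_2(x)\ge4x_2$ when $40x_1\le x_2$ and $x_2$ is large. Otherwise $\mathbb E_xT_2<4x_2$. The quantity $x_1+10x_2$ has drift at least $-2$, so the expected length of queue 1 at time $T_2$ is at least $2x_2$. By (22), Jensen's inequality, and optional stopping with Fatou's lemma,

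$$\tfrac{80}3x_2^2\le\mathbb E_xh(X_{T_2})\le h(x)+4gx_2 .$$

However, $|x|\le c\cdot x\le2x_2$, so (21) gives $h(x)\le24x_2^2+O(x_2)$. This contradiction proves the claim.

At these states $S(x)\ge\Delta_2(x)\ge2\,c\cdot x$. By (3) and (21),

$$9\nabla_1h(x)=S(x)-c\cdot x+g-0.1\nabla_2h(x)\ge0.4\,c\cdot x-O(1).$$

When $40x_1>x_2$, (22) gives $\nabla_1h(x)\ge c\cdot x/6$. Hence $\nabla_1h(x)\ge0.04\,c\cdot x-O(1)$ at all states.

*Instability.* For $x_1\ge1$, the advantage of mode $a_2$ over mode $a_1$ is

$$\Delta_1(x)-0.005\,\Delta_2(x)\ge0.01\,c\cdot x-O(1).$$

Outside a finite set, a DT-optimal policy can therefore use $a_1$ only when $x_1=0$. Outside that set it reduces $\Psi=x_2+x_1/400$ at rate at most $1$, while real arrivals increase $\Psi$ at rate $1.00125$.

Arrivals can take the process arbitrarily far from the finite set, and its jumps and jump rates are bounded. Hence $\Psi\to\infty$ with positive probability. Fatou's lemma gives $J_{\rm real}(\pi)=\infty$. ∎

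## VIII. Conclusion

For scheduling and routing, a DT is good enough for stable transfer when its modeling error fits inside its spare capacity. Below this threshold every DT-optimal policy is stable, with a regret bound that involves neither a horizon nor the number of states. At the threshold the guarantee can fail.

The results have limits. When $\theta\ge1$, a particular policy may still be stable, and we do not characterize when this happens. The factor $\Gamma$ has not been optimized and may be numerically large. The training error is a condition at all reachable states, and we give no algorithm for verifying it. Finally, the model excludes slowly fading channels and DTs that match only the mean rates of bursty traffic.

## Appendix A: The Optimality Equation

We prove Lemma 1 by the vanishing-discount method [12]. We allow all rates in $\mathcal F(x)$. The resulting minima are linear in $f$, so they are attained by genuine actions.

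*A stabilizing rule.* Choose $f^1\in\mathcal F$ with $(1+\varepsilon)\lambda'+Rf^1\le0$. For each queue, time sharing along a shortest path carries a flow of rate $1/\tau$ to delivery. Averaging these flows gives $f^2\in\mathcal F$ with $Rf^2=-\mathbf 1/(n\tau)$. Then $f^0=(f^1+\varepsilon f^2)/(1+\varepsilon)$ satisfies

$$\lambda'+Rf^0\le-\frac{\varepsilon}{2B^2}\mathbf 1 .$$

Run link $\ell$ at rate $f^0_\ell$ when $x\cdot r_\ell<0$. As in Lemma 4, the drift of $\|x\|^2$ is at most $3B-\varepsilon|x|/B^2$.

Let $V_\gamma$ be the optimal cost at discount rate $\gamma>0$, and let $\mathcal K=\{y:|y|\le6B^3/\varepsilon\}$. Using the rule forever from $0$, or from $x$ until $\mathcal K$ is hit, gives

$$\gamma V_\gamma(0)\le3B^4/\varepsilon,\qquad V_\gamma(x)\le2B^3|x|^2/\varepsilon+\max_{y\in\mathcal K}V_\gamma(y). \tag{23}$$

*Increments.* A network at $x$ can imitate a network at $x+e_i$ by simulating a dummy packet. Hence $V_\gamma$ is nondecreasing.

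Inside the finite set $\mathcal K$, change the rule so that it forwards packets along shortest paths. Each visit to $\mathcal K$ then empties the network with probability bounded below, and the drift outside $\mathcal K$ is unchanged. The modified rule therefore reaches $0$ with finite expected time and cost.

From $x+e_i$, leave the packets of $x$ untouched and apply this rule to all other packets until they are gone. This shows that

$$0\le V_\gamma(x+e_i)-V_\gamma(x)\le C_0(1+|x|), \tag{24}$$

where $C_0$ is finite and independent of $\gamma$. We do not claim that $C_0$ is polynomial.

*The limit.* Along a sequence $\gamma\downarrow0$, we have $\gamma V_\gamma(0)\to g$ and $V_\gamma-V_\gamma(0)\to h$ pointwise. Passing to the limit in the discounted optimality equation $\gamma V_\gamma=c\cdot x+\min_f\mathcal L^fV_\gamma$ gives (2). Part (a) follows from (23) and (24).

For (b), invariance gives $\nu(\mathcal G\min\{h,j\})=0$ for every $j$. By (a), the integrands are bounded by a fixed multiple of $1+|x|$. Let $j\to\infty$ and use dominated convergence.

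For (c), the Abelian inequality shows that every policy has average cost at least $\lim\gamma V_\gamma(x)=g$, the limit being taken along the same sequence. A minimizing policy satisfies $\mathbb E\int_0^tc\cdot X_\sigma\,d\sigma\le h(x)+gt$, so it is optimal. Its occupation laws are tight, and any limit of them is invariant with finite mean. By (b), that limit has mean cost $g$. ∎

## Appendix B: The Order of the Marginal Costs

We prove Lemma 3.

*Step 1: a lower bound on $h$.* Monotonicity gives $w_\ell(x)\le h(x)-h(x-e_{o_\ell})$. If $|x|>g$, then (3) gives an index $i$ with $h(x)-h(x-e_i)\ge(|x|-g)/B$. Iterating, we obtain

$$|x|\le g+\sqrt{2Bh(x)}. \tag{25}$$

By (25) and Lemma 1(a), $A$ is bounded by a multiple of $\sqrt{1+h}$. Hence there is a least $M\ge\varepsilon^{-1/2}$ such that

$$A(x)\le Mq(x)\ \text{ for all }x,\qquad\text{where }q=(h+M^2/\varepsilon^2)^{1/2}.$$

We will show that $M\le C/\sqrt\varepsilon$.

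*Step 2: $A$ controls every increment.* By (3) and (25), $S\le CMq$. For each link,

$$\max_a\mu'_\ell(a)\,\big(h(x+e_{o_\ell})-h(x+e_{d_\ell})\big)\le S(x+e_{o_\ell}).$$

Summing along a shortest path from queue $i$ to delivery gives $\nabla_ih(x)\le\tau\max_jS(x+e_j)$.

With $\bar q=\max_jq(x+e_j)$, it follows that $\bar q^2-q(x)^2\le CM\bar q$. Hence $0\le\nabla_iq\le CM$. Together with Lemma 1(a), this gives

$$q(x)\le C|x|/\sqrt\varepsilon+CM/\varepsilon . \tag{26}$$

*Step 3: a maximum principle.* We may assume $M>\sqrt{2/\varepsilon}$. For $M'=M/\sqrt2$ we have $\frac M2q\le M'(h+M'^2/\varepsilon^2)^{1/2}$. By minimality of $M$, there is a state at which $A>\frac M2q$.

For small $\omega>0$ with $\omega g\le1$, the function

$$F=A-\tfrac M2q-\omega h$$

is therefore positive somewhere, and it tends to $-\infty$ as $|x|\to\infty$. Let $x$ maximize it. Then $A(x)>\frac M2q(x)$.

Put $Q=\sum_i\lambda'_i(\nabla_iq(x))^2$. Since $|\lambda'|=1$, Jensen's inequality gives $A(x)\le2q(x)\sqrt Q+Q$. As $q\ge M$, this forces $Q\ge M^2/25$.

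For any jump $x\to x'$ we have the identity

$$2q(x)\big(q(x')-q(x)\big)=h(x')-h(x)-\big(q(x')-q(x)\big)^2 .$$

It implies $\mathcal L^*q(x)\le(g-|x|-Q)/(2q(x))$. Using Lemma 2 with $v=\lambda'$, we obtain

$$0\ge\mathcal L^*F(x)\ge-B+\frac M{2q(x)}\Big(|x|-g+\frac{M^2}{25}\Big)-1 .$$

By (26) and $g\le C/\varepsilon$, this becomes

$$\Big(M-\frac C{\sqrt\varepsilon}\Big)|x|+M\Big(\frac{M^2}{25}-\frac C\varepsilon\Big)\le0 .$$

At least one of the two brackets is nonpositive, so $M\le C/\sqrt\varepsilon$.

*Step 4: conclusion.* We now have $H\le\sqrt\varepsilon\,q\le CH$. Therefore

$$\nabla_iH(x)=\varepsilon\,\nabla_iq(x)\,\frac{q(x)+q(x+e_i)}{H(x)+H(x+e_i)}\le C .$$

Since $H(0)=1/\varepsilon$ and $h=(H^2-\varepsilon^{-2})/\varepsilon$, both inequalities in (8) follow. ∎
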